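# ON DISCRETE APPROXIMATION OF A CONTROLLED CONVEX SWEEPING PROCESS WITH UNIQUE TRAJECTORIES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Adam and Outrata for the discretized optimal control of a convex sweeping process coupled with a differential equation. We work under their assumptions, including the uniqueness of states presupposed by their formulation, but need no upper bound on the control cost. The limit inclusion is verified at every point of differentiability by one difference quotient estimate. The theorem fails without uniqueness, and its additional claim that the optimal state is Lipschitz is false in general. We prove that claim for bounded control sets and for data locally Lipschitz in the state, uniformly in time.

For $\mathcal C^1$ dynamics and locally Lipschitz costs, we also give a short proof of their adjoint description of the subgradients of the discretized objective.

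*2020 Mathematics Subject Classification.* Primary: 49M25; Secondary: 34A60, 49J52.

*Key words and phrases.* Optimal control, sweeping process, catching-up algorithm, limiting subdifferential.

## 1. Introduction

This paper concerns the optimal control of the system

$$
\begin{aligned}
R\dot y(t)-\dot z(t)&\in \mathrm N_{Z(t)}(z(t)), & z(0)&=b,\\
\dot y(t)&=f(t,y(t),z(t))+Bu(t),\quad & y(0)&=a,
\end{aligned}
\tag{1}
$$

for almost every $t\in[0,T]$. Here $R$ and $B$ are matrices and $\mathrm N_{Z(t)}$ is the normal cone to a moving closed convex set. The inclusion is a sweeping process in the sense of Moreau [12]. For a fixed set $Z$, existence of optimal controls and optimality conditions were obtained in [2].

Adam and Outrata [1] discretized the problem in time. Their main approximation result [1, Theorem 2.6] says that discrete optimal solutions converge, along a subsequence, to an optimal solution. A companion result [1, Theorem 4.6] describes the subgradients of the discrete objective by adjoint equations.

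The main difficulty in the first theorem is the passage to the limit in the inclusion. In [1], a description of normal cones by distance functions, taken from [14], is lifted to $L^2$. The pointwise inclusion is then recovered from a theorem on normal cones to sets of measurable selections. In [7] and [14], which allow nonconvex sets, one forms convex combinations of the discrete velocities by Mazur's lemma. In hysteresis theory one works with an integral variational inequality tested against functions, see [9].

We use no test functions and take no limit of velocities in this step. We freeze a time $s$, a point $\zeta\in Z(s)$ and the vector $\zeta-z(s)$. On an interval of length $\delta$ this causes an error $O(\delta^{3/2})$, which disappears on differentiation. The closest earlier argument known to us, and the source of the idea of a frozen test point, is a criterion of Monteiro Marques [10, Chapter 2], see [4, Proposition 2.2]. There the sets have interior points, and the test point lies in all of them throughout the interval. We need neither condition.

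The rest of the proof follows the usual pattern of $\Gamma$-convergence [6]. We approximate a control by its averages over the subintervals, a standard device used for sweeping processes in [5, Section 6]. Jensen's inequality then replaces the continuity of the control cost in $L^2$ and makes assumption (A5) of [1] unnecessary. No result on sweeping processes is quoted, not even existence. As in [1], and in contrast to the method of [3], the discrete cost contains no penalty centered at a known minimizer.

The printed statement of [1, Theorem 2.6] needs two corrections. First, uniqueness of the state is quoted there from [2] and built into the notation $J(u)$, but it does not follow from the listed hypotheses. It has to be assumed (Example 1). Second, the asserted Lipschitz continuity of the optimal state is false even under uniqueness (Example 2). We therefore prove all the convergence assertions, and we prove the Lipschitz assertion under either of two additional conditions.

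Section 2 contains the complete convergence proof. Section 3 recalls a few calculus rules, which are used in Section 4 to prove the companion theorem without the calmness and Aubin property arguments of [1]. The examples are collected in Section 5.

We write $x=(y,z)\in\mathbb R^n\times\mathbb R^m$ and $x_0=(a,b)$. The norm of $L^p$ on $[0,T]$ is $\|\cdot\|_p$. Weak convergence in $L^2$ is denoted by $\rightharpoonup$ and uniform convergence by $\rightrightarrows$.

## 2. The problem and its discretization

A *state* of a control $u\in L^2$ is an absolutely continuous solution $x$ of (1). Given $\Omega\subset\mathbb R^d$, the problem is to

$$
\text{minimize } J(u,x):=I(x)+G(u)\ \text{ over all } u\in L^2 \text{ and states } x \text{ of } u, \tag{2}
$$

where

$$
I(x):=\int_0^T L_1(t,x(t))\,dt+L_3(x(T)),\qquad
G(u):=\begin{cases}\int_0^T L_2(u(t))\,dt&\text{if }u(t)\in\Omega\text{ a.e.},\\ +\infty&\text{otherwise.}\end{cases}
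$$

Fix a null set $\Gamma\subset[0,T]$. For each $k$ take nodes $0=t_0<\dots<t_k=T$ outside $\Gamma$, with steps $h_j=t_{j+1}-t_j$ such that $\max_j h_j\to0$ as $k\to\infty$. Let $P_j$ be the projection onto $Z(t_j)$. A discrete control $u_0,\dots,u_{k-1}\in\Omega$ determines a discrete state by

$$
y_{j+1}=y_j+h_j\big(f(t_j,x_j)+Bu_j\big),\qquad
z_{j+1}=P_{j+1}\big(z_j+R(y_{j+1}-y_j)\big). \tag{3}
$$

The second equation is equivalent to

$$
v_{j+1}:=R(y_{j+1}-y_j)-(z_{j+1}-z_j)\in \mathrm N_{Z(t_{j+1})}(z_{j+1}). \tag{4}
$$

Let $u^k$ be the piecewise constant and $x^k$ the piecewise linear interpolant of these values. The discretized problem is to

$$
\text{minimize } I^k(x^k)+G(u^k),\qquad I^k(x^k):=\sum_{j=0}^{k-1}h_jL_1(t_j,x_j)+L_3(x_k). \tag{5}
$$

Throughout this section we assume the following.

- **(C1)** The sets $Z(t)$ are closed and convex, $b\in Z(0)$, and the Hausdorff distance between $Z(t)$ and $Z(s)$ is at most $K|t-s|$.
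- **(C2)** The set $\Omega$ is nonempty, closed and convex. The function $L_2$ is the restriction to $\Omega$ of a finite convex function on $\mathbb R^d$, and $L_2(u)\ge\alpha|u|^2-\beta$ on $\Omega$ with $\alpha>0$.
- **(C3)** The functions $f$ and $L_1$ are continuous on $([0,T]\setminus\Gamma)\times\mathbb R^{n+m}$, and $|f(t,x)|\le\gamma(1+|x|)$.
- **(C4)** The function $L_1$ is bounded below and bounded on bounded sets. The function $L_3$ is continuous and bounded below.

Where indicated, we also assume:

- **(U)** Every control in $L^2$ with values in $\Omega$ has at most one state.

Problem (5) has a solution, because its objective is continuous and coercive on the closed set $\Omega^k$.

**Remark 1.** Conditions (C1)–(C4) are the hypotheses of [1, Theorem 2.6] without (A5). The local boundedness of $L_1$ is required in [1, Remark 1]. The conditions $b\in Z(0)$, $\Omega\ne\emptyset$ and $\max_jh_j\to0$ are used there tacitly. In (A1) and (A3) of [1], the exceptional set $\Gamma$ is printed in place of its complement.

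We begin with the a priori bound.

**Lemma 2.1.** *For every $r>0$ there is a constant $C$, independent of $k$, such that $\|u^k\|_1\le r$ implies*

$$
|x^k(t)|\le C,\qquad |\dot x^k(t)|\le C(1+|u^k(t)|)\quad\text{a.e.}
$$

*Proof.* Since $P_{j+1}$ is nonexpansive and $z_j\in Z(t_j)$,

$$
|z_{j+1}-z_j|\le|z_{j+1}-P_{j+1}z_j|+|P_{j+1}z_j-z_j|\le\|R\|\,|y_{j+1}-y_j|+Kh_j .
$$

Hence $|\dot x^k|\le c(1+|x_j|+|u_j|)$ on $(t_j,t_{j+1})$, where $c$ depends only on the data. The function $\rho(t):=1+|x_0|+\int_0^t|\dot x^k|$ is at least $1+|x_j|$ on this interval, so $\dot\rho=|\dot x^k|\le c(\rho+|u^k|)$. Thus $\rho\le e^{cT}(1+|x_0|+cr)$, and both bounds follow. □

The next lemma contains the main step.

**Lemma 2.2.** *Let $u^k$ be discrete controls, given for infinitely many $k$ and bounded in $L^2$. Along a subsequence, $u^k\rightharpoonup u$, $x^k\rightrightarrows x$ and $I^k(x^k)\to I(x)$, where $x\in W^{1,2}$ is a state of $u$.*

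*Proof.* By Lemma 2.1, $x^k$ is bounded in $W^{1,2}$. We may therefore assume that $u^k\rightharpoonup u$ and $x^k\rightrightarrows x\in W^{1,2}$. Let $\tau^-\le\tau\le\tau^+$ be the nodes of the $k$-th division nearest to $\tau$ on either side. Then $\tau^\pm\to\tau$ and $x^k(\tau^\pm)\to x(\tau)$ uniformly in $\tau$. As $z^k(\tau^+)\in Z(\tau^+)$, (C1) gives $z(\tau)\in Z(\tau)$. The nodes avoid $\Gamma$, so bounded convergence and $u^k\rightharpoonup u$ allow us to pass to the limit in

$$
\begin{aligned}
y^k(t)&=a+\int_0^t\big[f(\tau^-,x^k(\tau^-))+Bu^k(\tau)\big]\,d\tau,\\
I^k(x^k)&=\int_0^TL_1(\tau^-,x^k(\tau^-))\,d\tau+L_3(x^k(T)).
\end{aligned}
$$

This proves everything except the inclusion in (1).

Put $w^k=Ry^k-z^k$ and $w=Ry-z$. Fix $s\in(0,T)$ at which $x$ is differentiable, and fix $\zeta\in Z(s)$. If $\tau$ is not a node, then $\dot w^k(\tau)$ is normal to $Z(\tau^+)$ at $z^k(\tau^+)$ by (4). This set contains a point within distance $K|\tau^+-s|$ of $\zeta$. Testing with that point gives

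$$
\langle\dot w^k(\tau),\zeta-z(s)\rangle\le|\dot w^k(\tau)|\,\big(K|\tau^+-s|+|z^k(\tau^+)-z(s)|\big).
$$

By the Cauchy–Schwarz inequality, $\int_s^{s+\delta}|\dot w^k|\le C\sqrt\delta$ with $C:=\sup_k\|\dot w^k\|_2$. Integrating over $[s,s+\delta]$ and letting $k\to\infty$, we obtain

$$
\langle w(s+\delta)-w(s),\zeta-z(s)\rangle\le C\sqrt\delta\,\Big(K\delta+\max_{s\le\tau\le s+\delta}|z(\tau)-z(s)|\Big).
$$

The right-hand side is $O(\delta^{3/2})$ because $z$ is differentiable at $s$. Dividing by $\delta$ and letting $\delta\downarrow0$ yields $\langle\dot w(s),\zeta-z(s)\rangle\le0$. Since $\zeta\in Z(s)$ was arbitrary, $\dot w(s)\in\mathrm N_{Z(s)}(z(s))$. □

Applied to averages, the same lemma approximates any given control.

**Lemma 2.3.** *Assume (U) and let $u\in L^2$ take values in $\Omega$. Let $u^k$ be the discrete control whose value $u_j$ is the mean of $u$ over $[t_j,t_{j+1}]$. Then $u$ has a state $x$, and*

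$$
x^k\rightrightarrows x,\qquad I^k(x^k)\to I(x),\qquad G(u^k)\le G(u).
$$

*If $u$ is bounded, then $x$ is Lipschitz.*

*Proof.* The means lie in the closed convex set $\Omega$. Jensen's inequality gives $G(u^k)\le G(u)$ and $\|u^k\|_p\le\|u\|_p$. The averaging operators thus have norm one on $L^2$, and they converge to the identity on continuous functions. Hence $u^k\to u$ in $L^2$.

By Lemma 2.2, every subsequence has a further subsequence along which $x^k\rightrightarrows x$ and $I^k(x^k)\to I(x)$ for a state $x$ of $u$. By (U) this state is always the same, so the whole sequences converge. If $u$ is bounded, the $x^k$ have a common Lipschitz constant by Lemma 2.1. □

We can now prove the convergence theorem.

**Theorem 2.4.** *Assume (C1)–(C4) and (U). Let $(\bar u^k,\bar x^k)$ be optimal solutions of (5), with optimal values $\bar J^k$. Along a subsequence, $\bar u^k\rightharpoonup\bar u$ and $\bar x^k\rightrightarrows\bar x$, where $(\bar u,\bar x)$ is an optimal solution of (2). The whole sequence $\bar J^k$ converges to $J(\bar u,\bar x)$. The state $\bar x$ belongs to $W^{1,2}$, and it is Lipschitz if $\Omega$ is bounded.*

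*Proof.* Let $\bar J$ be the infimum in (2). By Lemma 2.3, a constant control in $\Omega$ has a state, so $\bar J<\infty$. The same lemma gives $\limsup_k\bar J^k\le J(u,x)$ for every feasible pair, and hence $\limsup_k\bar J^k\le\bar J$.

The lower bounds in (C2) and (C4) now show that $\bar u^k$ is bounded in $L^2$. Take a subsequence and a limit $(\bar u,\bar x)$ as in Lemma 2.2. The functional $G$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2$. It is therefore weakly lower semicontinuous, and along the subsequence

$$
\bar J\le I(\bar x)+G(\bar u)\le\liminf_k\bar J^k\le\limsup_k\bar J^k\le\bar J .
$$

So $\bar u$ takes values in $\Omega$, the pair $(\bar u,\bar x)$ is optimal, and the values converge along the subsequence. The argument can be started from any subsequence, so the whole sequence $\bar J^k$ converges. The Lipschitz assertion follows from Lemma 2.3. □

For unbounded $\Omega$, Lipschitz continuity of the optimal state requires a further assumption. The following one also implies (U).

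**Proposition 2.5.** *In addition to (C1)–(C4), let $f(t,\cdot)$, $L_1(t,\cdot)$ and $L_3$ be Lipschitz on bounded sets, uniformly in $t$. Then (U) holds, every optimal control of (2) is essentially bounded, and its state is Lipschitz.*

*Proof.* Let $x$ and $\tilde x$ be states of $u$ and $\tilde u$. Monotonicity of the normal cone gives $\frac{d}{dt}|z-\tilde z|\le\|R\|\,|\dot y-\dot{\tilde y}|$ a.e. So $e:=|y-\tilde y|+|z-\tilde z|$ satisfies $\dot e\le c(e+|u-\tilde u|)$, and

$$
\|x-\tilde x\|_\infty\le C\|u-\tilde u\|_1, \tag{6}
$$

with constants depending only on the data and on a ball containing both states. This proves (U).

Let $(\bar u,\bar x)$ be optimal and fix $\omega\in\Omega$. Define $\tilde u=\omega$ on $E_M:=\{|\bar u|>M\}$ and $\tilde u=\bar u$ elsewhere. By Lemmas 2.1 and 2.3, $\tilde u$ has a state $\tilde x$ lying in a ball independent of $M$. Optimality and (6) give

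$$
0\le J(\tilde u,\tilde x)-J(\bar u,\bar x)\le\int_{E_M}\big[C'|\bar u-\omega|+L_2(\omega)+\beta-\alpha|\bar u|^2\big]\,dt
$$

with $C'$ independent of $M$. For large $M$ the integrand is negative on $E_M$, so $E_M$ is a null set. Thus $\bar u$ is essentially bounded, and $\bar x$ is Lipschitz by Lemma 2.3. □

## 3. Tools from variational analysis

The following finite-dimensional notions are needed only for the companion theorem.

A vector $\xi^*$ is a *Fréchet normal* to a set $A$ at $\xi\in A$ if $\langle\xi^*,\xi'-\xi\rangle\le o(|\xi'-\xi|)$ for $\xi'\in A$. It is an *$\varepsilon$-subgradient* of a locally Lipschitz function $\varphi$ at $\xi$ if

$$
\varphi(\xi')-\varphi(\xi)\ge\langle\xi^*,\xi'-\xi\rangle-\varepsilon|\xi'-\xi|+o(|\xi'-\xi|),
$$

and a *Fréchet subgradient* if this holds with $\varepsilon=0$. Limits of Fréchet normals and Fréchet subgradients at points tending to $\xi$ form the limiting normal cone $\mathrm N_A(\xi)$ and the limiting subdifferential $\partial\varphi(\xi)$. The Clarke subdifferential is the convex hull of $\partial\varphi(\xi)$. We call $A$ or $\varphi$ *regular* at $\xi$ if all its limiting normals or subgradients at $\xi$ are Fréchet ones. For a function, this follows from regularity of its epigraph.

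We use three textbook rules for locally Lipschitz functions $\varphi,\psi$ and mappings $F$.

- **(R1)** *Sum and chain rules* [13, Corollary 10.9 and Theorem 10.49]:
$$
\partial(\varphi+\psi)(\xi)\subset\partial\varphi(\xi)+\partial\psi(\xi),\qquad
\partial(\varphi\circ F)(\xi)\subset\bigcup_{\lambda\in\partial\varphi(F(\xi))}\partial\langle\lambda,F\rangle(\xi).
$$
- **(R2)** *Scalarization* [13, Proposition 9.24]: $q\in\partial\langle s,F\rangle(\xi)$ if and only if $(q,-s)\in\mathrm N_{\operatorname{gph}F}(\xi,F(\xi))$.
- **(R3)** *Limits of $\varepsilon$-subgradients* [11, Theorem 1.89]: if $\xi^*$ is an $\varepsilon_i$-subgradient of $\varphi$ at $\xi^i$, where $\xi^i\to\xi$ and $\varepsilon_i\to0$, then $\xi^*\in\partial\varphi(\xi)$.

## 4. Subgradients for the discretized problems

Fix $k$ and write $u=(u_0,\dots,u_{k-1})\in\mathbb R^{kd}$. Put $\ell_j:=h_jL_1(t_j,\cdot)$ for $j<k$ and $\ell_k:=L_3$. In this section we assume only:

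- **(D)** The sets $Z(t_j)$ are nonempty, closed and convex, the mappings $f(t_j,\cdot)$ are $\mathcal C^1$, and the functions $\ell_j$ are locally Lipschitz.

With $g_j(x,u_j):=h_j(f(t_j,x)+Bu_j)$, scheme (3) reads $x_{j+1}=F_j(x_j,u_j)$, where

$$
F_j(x,u_j):=\big(y+g_j(x,u_j),\ P_{j+1}(z+Rg_j(x,u_j))\big).
$$

These mappings are locally Lipschitz. Hence so are $x_j$, $v_j$ and $\Phi(u):=\sum_{j=0}^k\ell_j(x_j)$ as functions of $u$. The function $\Phi$ is denoted by $\tilde L\circ S$ in [1].

Fix $\bar u$ with trajectory $(\bar x_j,\bar v_j)$. Let $\Lambda_j:=\operatorname{gph}\mathrm N_{Z(t_j)}$, and let $\nabla_yf_j$ and $\nabla_zf_j$ be the partial Jacobians of $f$ at $(t_j,\bar x_j)$. Denote by $\mathcal A$ the set of all $u^*\in\mathbb R^{kd}$ for which the adjoint system

$$
\begin{aligned}
u^*_{j-1}&=h_{j-1}B^Tp_j,\\
p_j&=p_{j+1}+h_j(\nabla_yf_j)^Tp_{j+1}-R^Tq_{j+1}+R^Tq_j+\mu_j,\\
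q_j&=q_{j+1}+h_j(\nabla_zf_j)^Tp_{j+1}+r_j+\nu_j,
\end{aligned}
\tag{7}
$$

$$
(\mu_j,\nu_j)\in\partial\ell_j(\bar x_j),\qquad(r_j,q_j)\in\mathrm N_{\Lambda_j}(\bar z_j,\bar v_j), \tag{8}
$$

has a solution for $j=1,\dots,k$. For $j=k$, the terms containing $p_{k+1}$ or $q_{k+1}$ are omitted.

**Theorem 4.1.** *Under (D) one has $\partial\Phi(\bar u)\subset\mathcal A$. Equality holds in each of the following cases:*

*(a) for $j=1,\dots,k$, the function $\ell_j$ is regular at $\bar x_j$ and the set $\Lambda_j$ is regular at $(\bar z_j,\bar v_j)$;*

*(b) all $\ell_j$ are $\mathcal C^1$ and $RB$ has full row rank.*

*Proof.* As in the classical derivation of discrete adjoint equations, we differentiate one time step at a time. Define $V_k:=\ell_k$ and

$$
V_j(x,u_j,\dots,u_{k-1}):=\ell_j(x)+V_{j+1}(F_j(x,u_j),u_{j+1},\dots,u_{k-1}).
$$

All subgradients below are taken along the reference trajectory. Since $\Phi=V_0(x_0,\cdot)$, (R1) extends any $u^*\in\partial\Phi(\bar u)$ to some $(\pi_0,s_0,u^*)\in\partial V_0$.

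Suppose that $(\pi_j,s_j,u_j^*,\dots,u_{k-1}^*)\in\partial V_j$ with $j<k$. By (R1) there are $(\mu_j,\nu_j)\in\partial\ell_j$ and $(\pi_{j+1},s_{j+1},u_{j+1}^*,\dots,u_{k-1}^*)\in\partial V_{j+1}$ such that

$$
(\pi_j-\mu_j,\ s_j-\nu_j,\ u_j^*)\in\partial\big[\langle\pi_{j+1},y+g_j\rangle+\langle s_{j+1},P_{j+1}(z+Rg_j)\rangle\big].
$$

Apply (R1) again, now with the smooth inner mapping $z+Rg_j$. It gives $q_{j+1}\in\partial\langle s_{j+1},P_{j+1}\rangle(\bar z_{j+1}+\bar v_{j+1})$ such that, with $p_{j+1}:=\pi_{j+1}+R^Tq_{j+1}$,

$$
(\pi_j-\mu_j,\ s_j-\nu_j,\ u_j^*)=\nabla\big[\langle\pi_{j+1},y\rangle+\langle q_{j+1},z\rangle+\langle p_{j+1},g_j\rangle\big].
$$

The induction ends with $(\mu_k,\nu_k):=(\pi_k,s_k)\in\partial\ell_k$. On setting $r_j:=q_j-s_j$, these equations become (7). The linear isomorphism $(z,v)\mapsto(z+v,z)$ maps $\Lambda_j$ onto $\operatorname{gph}P_j$, and its transpose maps $(q_j,-s_j)$ to $(r_j,q_j)$. So (R2) gives (8), and $u^*\in\mathcal A$.

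Conversely, let $u^*\in\mathcal A$ and fix its multipliers. The expression

$$
\sum_{j=1}^k\Big[\langle p_j,\,y_{j-1}+g_{j-1}(x_{j-1},u_{j-1})-y_j\rangle+\langle q_j,\,z_{j-1}+R(y_j-y_{j-1})-z_j-v_j\rangle\Big]
$$

is a $\mathcal C^1$ function of the variables $u_{j-1},y_j,z_j,v_j$, and it vanishes on every discrete trajectory. By (7), its partial gradients at the reference trajectory are $u_{j-1}^*$, $-\mu_j$, $-\nu_j-r_j$ and $-q_j$, respectively. Let $\Delta$ denote the increment from the trajectory of $u$ to that of $u'$. Trajectories are locally Lipschitz in the control, so as $u,u'\to\bar u$,

$$
\langle u^*,\Delta u\rangle=\sum_{j=1}^k\langle(\mu_j,\nu_j),\Delta x_j\rangle+\sum_{j=1}^k\langle(r_j,q_j),(\Delta z_j,\Delta v_j)\rangle+o(|\Delta u|). \tag{9}
$$

In case (a), take $u=\bar u$. By regularity, the first sum is at most $\Delta\Phi+o(|\Delta u|)$ and the second is at most $o(|\Delta u|)$. Hence $u^*$ is a Fréchet subgradient of $\Phi$ at $\bar u$.

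In case (b), the first sum equals $\Delta\Phi+o(|\Delta u|)$ as $u,u'\to\bar u$. Choose points $(z_j^i,v_j^i)\to(\bar z_j,\bar v_j)$ in $\Lambda_j$ carrying Fréchet normals $(r_j^i,q_j^i)\to(r_j,q_j)$. Since $RB$ is surjective, we can solve

$$
z_{j-1}^i+Rg_{j-1}(x_{j-1}^i,u_{j-1}^i)=z_j^i+v_j^i,\qquad j=1,\dots,k,
$$

successively for $u_{j-1}^i$, where $x_0^i=x_0$ and $y_j^i$ is given by (3). At each step take the solution nearest to $\bar u_{j-1}$. By induction $u^i\to\bar u$. The trajectory of $u^i$ passes through the chosen points, because $P_j(z_j^i+v_j^i)=z_j^i$.

Now take $u=u^i$ in (9) and let $u'\to u^i$. The second sum is at most

$$
C\max_j|(r_j,q_j)-(r_j^i,q_j^i)|\,|\Delta u|+o(|\Delta u|),
$$

with $C$ independent of $i$. Thus $u^*$ is an $\varepsilon_i$-subgradient of $\Phi$ at $u^i$ for some $\varepsilon_i\to0$, and (R3) gives $u^*\in\partial\Phi(\bar u)$. □

**Remark 2.** In [1, Theorem 4.6], the case corresponding to (b) assumes that both $B$ and $R$ have full row rank, and concludes that $\mathcal A$ lies in the Clarke subdifferential. Case (b) has a weaker hypothesis and a stronger conclusion.

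The normal cone condition in (8) and the regularity of $\Lambda_j$ are printed in [1] only for $j\le k-1$. The proof there imposes the former for $j=k$ as well, see [1, (36)]. Example 3 shows that the latter is also needed for $j=k$.

## 5. Examples

The examples justify our departures from the printed statements of [1]. In all of them $T=1$, $a=0$, $b=0$, $L_1=0$ and $L_2(u)=u^2$. The first two satisfy (C1)–(C4), as well as assumption (A5) of [1], which asks that $\Omega$ be bounded or $L_2$ grow at most quadratically.

**Example 1** (uniqueness is needed)**.** Let $n=m=d=1$, $Z(t)=\Omega=\{0\}$ and $R=B=0$. Take the classical nonuniqueness example $f=2\sqrt{|y|}$, and let $L_3=|y-1|$. Every discrete state is identically zero and has cost $1$. The state $y(t)=t^2$, $z(t)=0$ has cost $0$. So the limit of the discrete solutions is not optimal, and the discrete optimal values do not converge to the optimal value.

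**Example 2** (the optimal state need not be Lipschitz)**.** Non-Lipschitz minimizers for continuous Lagrangians were constructed in [8]. Here the terminal cost permits a short construction. Let $n=2$, $m=d=1$, $Z(t)=\{0\}$, $R=0$ and $\Omega=\mathbb R$. Put $\phi(t)=t^{2/3}$, so that $\dot\phi\in L^2$. For $y=(\eta,\theta)$ consider

$$
\dot\eta=u,\qquad\dot\theta=|\eta-\phi(t)|.
$$

The right-hand side is Lipschitz in the state, so (U) holds. The functional $D(u):=\theta(1)=\|\eta-\phi\|_1$ is convex and weakly sequentially continuous on $L^2$, and it vanishes only at $\dot\phi$. Define

$$
V(\delta):=\min\{\|u\|_2^2 \mid D(u)\le\delta\},\qquad\delta\ge0 .
$$

This function is convex and $0\le V\le V(0)$, so it is continuous on $(0,\infty)$. It is also continuous at $0$. Indeed, as $\delta\downarrow0$ the minimizers stay bounded and their only weak cluster point is $\dot\phi$, whence $\liminf V(\delta)\ge V(0)$.

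Thus $L_3:=|\theta|-V(|\theta|)$ is continuous and bounded below. The cost of a control $u$ is

$$
\|u\|_2^2-V(D(u))+D(u)\ge D(u),
$$

and the cost of $\dot\phi$ is $0$. Hence $\dot\phi$ is the only optimal control, and its state has the non-Lipschitz component $\eta(t)=t^{2/3}$.

**Example 3** (regularity at the last step)**.** Let $k=n=d=1$, $m=2$, $Z(t)=[0,\infty)^2$, $f=0$, $B=1$, $R=(1,1)^T$ and $L_3=\langle(1,-1),z\rangle$. Both components of $z_1$ equal $\max(u_0,0)$, so $\Phi\equiv0$. At $\bar u=0$, take

$$
\mu_1=0,\quad\nu_1=(1,-1),\quad r_1=(0,1),\quad q_1=(1,0),\quad p_1=1.
$$

These values satisfy (7) with $u^*=1$. They also satisfy (8), since $(r_1,q_1)$ is a Fréchet normal to $\Lambda_1$ at $z=(\varepsilon,0)$, $v=(0,-\varepsilon)$ for every $\varepsilon>0$. Hence $1\in\mathcal A$, whereas $\partial\Phi(0)=\{0\}$. The only hypothesis of Theorem 4.1(a) that fails is the regularity of $\Lambda_k$.
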